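# How Many Secret Bits Does Foolproof Cooperation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to leading order, how much secret randomness a team of learners needs to keep its cooperation safe from defecting sub-teams. We consider repeated symmetric stochastic games with a fixed finite horizon, $N$ players, $A$ actions, returns in $[0,1]$, and observed actions and rewards. A trusted coordinator supplies the secrets, and defectors are computationally unbounded. Against one defector, no secret is needed. Against up to $k\ge2$ defectors, when $N\ge k(k+1)$ is fixed and divisible by $1,\dots,k$, limiting their gain to $\varepsilon\le 1-2/N$ takes
$$\Big(1-\frac{\varepsilon}{1-2/N}\Big)\Lambda\pm O(\log\Lambda),\qquad \Lambda=\min\Big\{k\log A,\ \log\log A+2\log\frac1\varepsilon\Big\},$$
secret bits per step in the worst case. The lower bound holds even if the team knows the game and the defectors. The upper bound is attained in the long run by an algorithm that knows neither.

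## 1. Introduction

A learning equilibrium is a profile of learning algorithms that no player wants to leave, whichever game of a given class is played (Brafman and Tennenholtz, 2004). For repeated symmetric stochastic games, Jacq et al. (2020) proposed Foolproof Cooperative Learning (FCL), in which the players learn an egalitarian strategy and retaliate together against a defector. They point out two restrictions of their construction: the agents are centralized, and only one of them may defect. They suggest removing each restriction as future work.

We show that the two cannot be removed together. A single defector can be deterred with no centralization. Two defectors can only be deterred, in general, by a team that keeps receiving fresh secrets. In one explicit game, a team that shares a finite seed once, and then talks only in public, loses almost the whole common resource to any pair of its members, however long it retaliates.

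We then ask how many secret bits are needed. For a given game, a known opponent and a team of two, Cuff (2008) expresses this number as an optimization over Wyner's common information. That formula does not say how large the answer can be. Symmetry also suggests that it could be small, because the team only has to hold defectors to the egalitarian payoff, which may be far above their minimax payoff. For one defector, this indeed brings the cost to zero.

Our contributions are (1) two symmetric games that give lower bounds on the secret randomness of any team, and (2) a learning algorithm that matches these bounds up to lower-order terms, for every tolerated gain. The bounds match for sub-teams of at most $k$ players when $N\ge k(k+1)$ is divisible by $1,\dots,k$. For pairs, this covers every even $N\ge6$.

## 2. Definitions and Notations

There are $N\ge 2$ players with a common action set $\mathcal A$ of size $A\ge16$. The finite state set $\mathcal S$ is split into $H$ layers, so the step number is part of the state. A *stage* starts in the first layer from a distribution $\mu_0$ and lasts $H$ steps. At state $s$, the joint action $a$ gives player $i$ a deterministic reward $r_i(s,a)\in[0,1/H]$, and the state moves to the next layer according to $P(\cdot|s,a)$. Stages are repeated forever.

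We write $G_i^n$ for the total reward of player $i$ in stage $n$, and $\mathcal R_i(\boldsymbol\pi)$ for its expectation under a stationary profile $\boldsymbol\pi$. For a set $C$ of players, $r_C$, $G^n_C$ and $\mathcal R_C$ are averages over $i\in C$. Logarithms are in base 2, and $\mathrm{Ent}$ is Shannon entropy.

**Definition 1 (Repeated symmetric game, RSG; Jacq et al., 2020).** The game is symmetric if, for every stationary profile, permutation $\psi$ and player $i$,
$$\mathcal R_{\psi(i)}(\pi_1,\dots,\pi_N)=\mathcal R_i(\pi_{\psi(1)},\dots,\pi_{\psi(N)}).$$

The *egalitarian payoff* is $V^c=\max_{\boldsymbol\pi}\frac1N\sum_i\mathcal R_i(\boldsymbol\pi)$. By dynamic programming, a deterministic profile attains it, and no correlated or history-dependent play of a stage gives a larger expected mean return. Playing the cyclic shifts of an optimal profile in turn gives every player $V^c$ on average.

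Number the steps $t=1,2,\dots$ across stages. The *public history* $F_t$ contains the current state and all earlier states, actions and rewards. It may also contain public coins and broadcast messages from finite alphabets, which are free.

At step $t$, a trusted *coordinator* draws a secret *seed* $W_t$ from a finitely supported distribution determined by $F_t$ and $W^{t-1}=(W_1,\dots,W_{t-1})$. It sends each player a private message that is a function of $(F_t,W^t)$. Each player acts using the public history, its messages, and an unlimited supply of private coins. Players who follow the algorithm have no other private channel.

A *team algorithm* specifies all these rules. It is given $N$, $\mathcal A$ and the layers, but not $\mu_0$, $P$ or the rewards.

A sub-team $C$ *deviates* by following any joint rule based on the game, the public history, its members' messages and its own coins. The other players are *loyal*. Neither they nor the coordinator are told $C$.

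**Definition 2 (Foolproof algorithm).** A team algorithm is $(k,\varepsilon)$-foolproof if the following hold in every RSG.

1. If nobody deviates, then $\frac1T\sum_{n\le T}\mathbb E\,G_i^n\to V^c$ for every $i$.
2. For every deviation of a sub-team with $1\le|C|\le k$, we have $\limsup_T\frac1T\sum_{n\le T}\mathbb E\,G_C^n\le V^c+\varepsilon$.

A $(1,0)$-foolproof algorithm is a cooperative learning equilibrium, which is the goal of FCL.

**Definition 3 (Secret rate).** A team algorithm has rate at most $\rho$ if, in every RSG, with or without deviations,
$$\limsup_{t\to\infty}\frac1t\sum_{u\le t}\mathrm{Ent}(W_u\mid W^{u-1},F_u)\le\rho .$$
For given $N,A,H$, we write $\rho^*(k,\varepsilon)$ for the infimum of the rates of $(k,\varepsilon)$-foolproof algorithms.

A finite seed shared once has rate zero. Throughout the paper,
$$\Gamma=1-\frac2N,\qquad\lambda=\log\log A,\qquad\Lambda=\min\{k\log A,\ \lambda+2\log(1/\varepsilon)\},$$
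with $\Lambda=k\log A$ when $\varepsilon=0$. Except in Appendix F, constants in $O(\cdot)$ depend only on $N$ and $H$.

## 3. The cost of retaliation

However a stage is played, a sub-team with $|C|\ge2$ satisfies
$$\mathbb E\,G^n_C\le V^c+\Gamma. \tag{1}$$
Indeed, if $x=\mathbb E\,G^n_C\le 1$, then $V^c\ge2x/N$, so $x-V^c\le\Gamma x$. The relevant tolerances are therefore $0\le\varepsilon\le\Gamma$. Our main result covers all of them (see Appendix A).

**Theorem 1.** For every $N$, $A$ and $H$, we have $\rho^*(1,0)=0$. If $k\ge2$ and $N\ge k(k+1)$ is divisible by each of $1,\dots,k$, then, uniformly in $A\ge16$ and $0\le\varepsilon\le\Gamma$,
$$\rho^*(k,\varepsilon)=\Big(1-\frac\varepsilon\Gamma\Big)\Lambda\pm O(\log\Lambda).$$

Under these assumptions on $k$ and $N$, letting $A\to\infty$ gives the following rates.

| Tolerated gain | Secret bits per step, to leading order |
|---|---|
| fixed $\varepsilon\in(0,\Gamma)$ | $(1-\varepsilon/\Gamma)\log\log A$ |
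| $\varepsilon=A^{-c}$ with fixed $c>0$ | $\min\{k,2c\}\log A$ |
| $\varepsilon=0$ | $k\log A$ |

The divisibility assumption is unrelated to secrecy. Suppose $d\le k$ does not divide $N$. As in the bridge game of Shubik (1971), pay 1 to each player whose action is chosen by exactly $d$ players. Then $V^c\le1-1/N$, while $d$ players who choose a common uniform action earn at least $1-N/A$ against any team.

The lower bounds rest on the fact that loyal players cannot make the same unpredictable choice without spending secrets. Suppose some actions carry a *key* in a finite set. For loyal players $i<j$, let $Y_t^{ij}$ be their common key at step $t$ if they play the same key, and $\bot$ otherwise. Let $Y_t$ be the collection of these variables. Appendix B proves the following.

**Lemma 1.** If the team algorithm has rate at most $\rho$, and the defectors' behavior is a deterministic function of the public history, then
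$$\limsup_{t\to\infty}\frac1t\sum_{u\le t}\mathrm{Ent}(Y_u\mid F_u)\le\rho+N^2 .$$

It remains to build symmetric games in which loyal players must both match their keys and keep them unpredictable.

## 4. Two hard games

Both games are symmetric matrix games with payoffs in $[0,1]$. To obtain horizon $H$, play the matrix game $H$ times and divide its payoffs by $H$. To obtain exactly $A$ actions, duplicate an action.

The bounds in this section hold even for algorithms designed for the game and told who the defectors are. All defectors receive the same payoff, so they need no transfers. They play deterministically from the public history, so they need no secrets of their own.

### 4.1 The cake game

Let $M=\lfloor\frac12\log A\rfloor$ and $[M]=\{1,\dots,M\}$. An action consists of a key $x\in[M]$ and a *list* $I\subseteq[M]$ with $|I|\le M/\lambda$. There are at most $M2^M\le A$ actions.

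A *cell* is a pair of players who play the same action, with a key that nobody else plays. A cell *hits* if its list contains the keys of all the other cells. If some cells hit, they are the winners. Otherwise all cells are winners.

The members of the winning cells share a cake of size 2 equally, and all other players get 0. The total payoff is 2 whenever there is a cell, so $V^c=2/N$.

**Theorem 2.** Let $N\ge3$ and let $A$ be large enough. In the cake game, against any team algorithm of rate at most $\rho\le\lambda$, any two players have a deviation that gives each of them an expected average return with lower limit at least
$$\frac2N+\Gamma\Big(1-\frac\rho\lambda\Big)-O\Big(\frac{\log\lambda}{\lambda}\Big).$$

The proof is in Appendix C. In particular, if $\rho=o(\log\log A)$, the pair takes a fraction $1-o(1)$ of the cake.

### 4.2 The betting game

For small $\varepsilon$, defectors must be able to profit from a slight bias in the team's keys. We let $k$ players combine their actions to bet on such a bias. By symmetry, loyal players can also bet, and they may know most of the keys. We therefore split the cost of a bet so that a group with a uniformly random key pays nothing in expectation, whatever the others know.

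Assume $k\ge2$, that $k$ divides $N$, that $m=N/k-1\ge k$, and that $0\le\varepsilon\le\Lambda^{-2}$. Take $A$ large and put $A'=\lfloor A/(2k)\rfloor$. Let $B$ be the largest power of two with $B\le\min\{A'^k/2,\ \Lambda^{-4}\varepsilon^{-2}\}$. Set
$$J=\Big\lfloor\frac{k\log A'}{\log(2B)}\Big\rfloor,\qquad M=\lfloor(JB)^{1/m}\rfloor,\qquad\delta=\frac1{\Lambda\sqrt B}.$$
Then $J\ge1$ and $JB\le(2B)^J\le A'^k$, so $M\le A'$.

**Bets.** Let $\mathcal Z$ be the set of multisets of $m$ keys from $[M]$. Let $\nu$ be the law on $\mathcal Z$ of $m$ independent uniform keys. Since $|\mathcal Z|\le JB$, we can embed $\mathcal Z$ in $J$ blocks of $B$ positions.

A *bet* $\beta:\mathcal Z\to\{-1,1\}$ is obtained by choosing, in each block, a row of a fixed $B\times B$ Hadamard matrix or the negative of a row. There are at most $(2B)^J$ bets. Fix a surjection from $[A']^k$ onto them.

**Shares.** Fix a bet $\beta$ and keys $x_1,\dots,x_m$ with multiset $z$. For $I\subseteq[m]$, let $v(I)$ be the expectation of $\beta$ when the keys with index outside $I$ are redrawn independently and uniformly. Let $\varphi_j$ be the Shapley value of $j$: the average of $v(I\cup\{j\})-v(I)$ over all orders of $[m]$, where $I$ is the set of predecessors of $j$.

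The share $\varphi_j$ lies in $[-2,2]$ and depends only on $\beta$, $x_j$ and $z$. The increments along an order telescope, and each increment of $j$ has mean zero in $x_j$. Hence
$$\sum_j\varphi_j=\beta(z)-\mathbb E_\nu\beta,\qquad \frac1M\sum_{x_j\in[M]}\varphi_j=0\quad\text{for any values of the other keys}. \tag{2}$$

**Payoffs.** An action is either a key $x\in[M]$ or a *ticket* $(j,y)\in[k]\times[A']$. There are at most $A$ actions. A player is *matched* if it plays a key that is played by a multiple of $k$ players. Its *score* is the sum of two terms.

1. If $c$ players are matched, player $i$ receives $\delta\,(\mathbf 1\{i\text{ is matched}\}-c/N)$.
2. Suppose $k$ players hold tickets $(1,y_1),\dots,(k,y_k)$ and all the others are matched. The bet $\beta$ coded by $(y_1,\dots,y_k)$ is then *settled*. The matched players form $m$ groups of size $k$, with keys $x_1,\dots,x_m$ and multiset $z$. Each ticket holder receives $\beta(z)-\mathbb E_\nu\beta$, and each member of group $j$ pays $\varphi_j$. If no bet is settled, this term is zero.

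Scores are symmetric, lie in $[-3,3]$ and sum to zero. The payoff is $\frac12+\frac16\cdot\text{score}$, so $V^c=\frac12$.

**Theorem 3.** Let $k\ge2$, let $N\ge k(k+1)$ be a multiple of $k$, and let $0\le\varepsilon\le\Lambda^{-2}$. Every $(k,\varepsilon)$-foolproof team algorithm has rate at least $\Lambda-O(\log\Lambda)$.

The proof, in Appendix D, uses only the betting game.

## 5. Learning algorithm

The algorithm must learn the game while the defectors control part of the exploration. It must also deal with accomplices who obey every instruction but pass their secret messages to a visible defector. In this section, $k<N$ and each of $1,\dots,k$ divides $N$.

### 5.1 Retaliation plans

Fix a set $D$ of players, a reward function $u$ with values in $[0,1/H]$, and a compact family $\mathcal X$ of distributions over the joint actions $b$ of the players outside $D$. With value 0 after the last layer, define
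$$V(s)=\min_{p\in\mathcal X}\max_{a_D}\sum_b p(b)\,Q(s,a_D,b),\qquad Q=u+PV. \tag{3}$$
For $\xi\ge0$, let $K=\min\{A^k,\lceil H^2k\ln A/\xi^2\rceil\}$, with $K=A^k$ if $\xi=0$. Appendix E proves the following.

**Lemma 2.** In every RSG:

- (a) If $D=\{j\}$, $u=r_j$, and $\mathcal X$ consists of the product distributions, then $\mathbb E_{\mu_0}V\le V^c$.
- (b) If $1\le|D|\le k$, $u$ is a convex combination of functions $r_{C'}$ with $C'\supseteq D$, and $\mathcal X$ consists of the distributions with at most $K$ atoms, then $\mathbb E_{\mu_0}V\le V^c+\xi$.

The algorithm runs in epochs of $L=1,2,3,\dots$ stages and restarts at each epoch, so every retaliation ends. Put $\alpha=L^{-1/8}$ and $\kappa=\lceil\sqrt L\rceil$.

As in R-max (Brafman and Tennenholtz, 2002), a pair $(s,a)$ is *known* once it has been visited $\kappa$ times in earlier stages of the epoch. Its rewards have then been observed. Let $\hat P(\cdot|s,a)$ be the empirical law of its first $\kappa$ successors.

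The *plan* for $(u,D,\mathcal X)$ is obtained from recursion (3), using $\hat Q=u+\hat P\hat V$ on known pairs and $\hat Q=0$ on the others. We write $p_s$ for a minimizer at $s$, selected by a fixed rule.

### 5.2 Finding accomplices

In a step that uses secrets, the coordinator draws $b$ from
$$\tilde p=(1-\alpha)p_s+\alpha\cdot\text{uniform}$$
and tells each $i\notin D$ to play $b_i$. After observing $a_D$, it forms the function
$$f(b')=\tilde p(b')\Big(\hat Q(s,a_D,b')-\sum_{b''}\tilde p(b'')\,\hat Q(s,a_D,b'')\Big).$$

Number the players outside $D$ as $1,\dots,N-|D|$. Let $E_i$ be the operator that averages uniformly over the first $i$ coordinates, with $E_0$ the identity. The *blame* of player $i$ at this step is
$$e_i=\frac{(E_{i-1}f-E_if)(b)}{\tilde p(b)} .$$
We have $|e_i|\le2A^N/\alpha$. Since $f$ sums to zero,
$$\sum_{i\notin D}e_i=\hat Q(s,a_D,b)-\sum_{b'}\tilde p(b')\,\hat Q(s,a_D,b'). \tag{4}$$
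Thus any advantage that $D$ draws from knowing $b$ appears as blame. We will show that a loyal player's blame has mean zero as long as $D$ contains only defectors.

### 5.3 The team algorithm

**Algorithm 1** (one epoch of length $L$, with parameters $\theta\in[0,1]$ and $\xi\ge0$).

Start with an empty set $D$ of accused players. For stages $n=1,\dots,L$:

- **If $D=\emptyset$, play a cooperative stage.** The team first tries each deterministic stationary profile $\kappa$ times, in a fixed order. Afterwards, it plays in turn the cyclic shifts of the profile with the largest empirical total return.
- **Otherwise, if $|D|\le k$ and $\lfloor\theta n\rfloor>\lfloor\theta(n-1)\rfloor$, play a secret stage.** For each $C'\supseteq D$ with $|C'|\le k$, let $\Sigma_{C'}$ be the sum of $G_{C'}$ over the earlier secret stages with the same $D$. Take normalized weights $w_{C'}\propto\exp(\Sigma_{C'}/\sqrt L)$. Compute the plan for $u=\sum w_{C'}r_{C'}$, the set $D$, and the distributions with at most $K$ atoms. Play it as in Section 5.2.
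- **Otherwise, play an open stage.** Let $j=\min D$. Compute the plan for $r_j$, the set $\{j\}$, and the product distributions. Each $i\ne j$ plays its factor of $p_s$ with fresh private coins.
- **After the stage, update $D$.** Add every player who disobeyed in a cooperative or secret stage, and every player whose total blame in the epoch exceeds $L^{3/4}$.

The coordinator tells the players $D$. A player with no instruction plays a fixed action. If $\theta=0$, then $D$ is a function of the public history and the coordinator can be removed.

**Theorem 4.** Let $k<N$, with $N$ divisible by each of $1,\dots,k$. Algorithm 1 has rate at most $\theta\log K$ and is $(k,(1-\theta)\Gamma+\xi)$-foolproof. With $k=1$ and $\theta=0$, it is $(1,0)$-foolproof and uses no communication.

The proof is in Appendix F. The guarantee concerns long-run averages, and we make no claim of computational or sample efficiency.

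## 6. Related work

The closest result on coalitions is due to Monderer and Tennenholtz (2009). They show that a mediator, acting on the players' behalf, can sustain an efficient outcome against coalitions of at most $k$ players in a known symmetric normal-form game when $k!$ divides $N$. The copying argument in Lemma 2(b) is a stochastic-game counterpart of that result. Resilience to coalitions is also studied by Abraham et al. (2006), and the average gain of a coalition by Liu et al. (2026). Our question is how much secret randomness such resilience consumes.

Secret correlation as a resource in repeated games is studied by Gossner and Tomala (2007) and Cuff (2008), for a given game and a known opponent. The entropy accounting in Lemma 1 follows Cuff's converse. We add symmetric games in which the required entropy is asymptotically as large as possible, and an algorithm that meets this bound against unidentified defectors. Hubáček et al. (2015) bound the private randomness of individual players, which is free here. Against computationally bounded players, cryptography can supply correlation (Halpern et al., 2013), and our lower bounds do not address that setting.

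The support size $K$ comes from the sampling argument of Althöfer (1994) and Lipton and Young (1994). Matching support lower bounds are known for minimax strategies (Klein and Young, 2015), and Soleymani et al. (2026) settle the corresponding question for correlated equilibria. Support bounds do not imply bounds on secrets, since a product distribution can have full support and needs no seed. Our games must also exclude time-sharing, the reuse of seeds, and retaliation by imitating the defectors.

Several other tools are classical. Lemma 2(a) uses the fixed-point argument for symmetric equilibria (Nash, 1951). The shares (2) and the blames (4) are in the spirit of the balanced transfers of d'Aspremont and Gérard-Varet (1979). Statistical checks of a mediator's recommendations in repeated games appear in Renault and Tomala (2004).

## 7. Conclusion

Foolproof cooperation in the games considered here needs no centralization against one defector. Against sub-teams it needs, in the worst case, a steady supply of secrets. We determined that supply to leading order when $N\ge k(k+1)$ is divisible by $1,\dots,k$. A fixed tolerance $\varepsilon\in(0,\Gamma)$ costs a multiple of $\log\log A$ bits per step, while an exact equilibrium costs about $k\log A$.

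We leave open the second-order term, the remaining team sizes, and whether pairwise private channels can replace the trusted coordinator at the same rate.

## Appendix A. Proof of Thm. 1

The statement for $k=1$ is part of Theorem 4. Let $k\ge2$. Theorem 4 with $\theta=1$ and $\xi=0$ gives $\rho^*\le k\log A$. Bounded values of $A$ are therefore absorbed in the error term, and we may take $A$ large. Note that $\Lambda\ge\lambda\ge2$.

*Case $\varepsilon\le\Lambda^{-2}$.* Here $(1-\varepsilon/\Gamma)\Lambda=\Lambda-O(1)$. Theorem 3 gives the lower bound. Theorem 4 with $\theta=1$ and $\xi=\varepsilon$ gives rate at most $\log K\le\Lambda+O(1)$.

*Case $\varepsilon>\Lambda^{-2}$.* Here $\lambda\le\Lambda\le\lambda+4\log\Lambda$. By Theorem 2, a foolproof algorithm of rate $\rho\le\lambda$ satisfies
$$\varepsilon\ge\Gamma(1-\rho/\lambda)-O(\log\lambda/\lambda).$$
Thus $\rho\ge(1-\varepsilon/\Gamma)\lambda-O(\log\lambda)$, which also holds trivially if $\rho>\lambda$.

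For the upper bound, take $\xi=\Lambda^{-2}$ and $\theta=1-(\varepsilon-\xi)/\Gamma$ in Theorem 4. Then $\log K\le\lambda+O(\log\Lambda)$, and so $\theta\log K\le(1-\varepsilon/\Gamma)\Lambda+O(\log\Lambda)$. ∎

## Appendix B. Proof of Lemma 1

Fix values of $F_t$ and $W^t$. Given the private coins of the loyal players, the probability of this record is a product of factors. Those for transitions, public coins, seeds and defectors do not involve the private coins. Each remaining factor is the indicator that one loyal player's coins produce its recorded behavior. The private coins therefore remain independent given $(F_t,W^t)$, and so do the loyal actions at step $t$.

Under this conditioning, let $p(x)$ and $q(x)$ be the probabilities that two given loyal players play key $x$. Since $y\log(1/y)<0.54$ on $[0,1]$,
$$\sum_xp(x)q(x)\log\frac1{p(x)q(x)}\le0.54\sum_x\big(q(x)+p(x)\big)\le1.08 .$$
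The value $\bot$ adds at most $0.54$ to the entropy. There are fewer than $N^2/2$ pairs, so $\mathrm{Ent}(Y_t\mid F_t,W^t)\le N^2$.

Since $F_{t+1}$ determines $(F_t,Y_t)$, the conditional mutual information satisfies
$$\begin{aligned}I(Y_t;W^t\mid F_t)&\le\mathrm{Ent}(W^t\mid F_t)-\mathrm{Ent}(W^t\mid F_{t+1})\\&=\mathrm{Ent}(W_t\mid W^{t-1},F_t)+\mathrm{Ent}(W^{t-1}\mid F_t)-\mathrm{Ent}(W^t\mid F_{t+1}).\end{aligned}$$
Summed over steps, the last two terms telescope to a nonpositive number. The lemma follows from $\mathrm{Ent}(Y_t\mid F_t)\le N^2+I(Y_t;W^t\mid F_t)$. ∎

## Appendix C. Proof of Thm. 2

At each step, the two defectors compute the law of the loyal actions given $F_t$. They both play an action that maximizes their common expected payoff, with ties broken by a fixed rule. By induction on $t$, this defines a deterministic function of the public history. It does at least as well as any random choice of a common action, and we now describe one such choice.

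Condition on $F_t=f$. Let $Z_t$ be the set of keys played by at least two loyal players, which is a function of $Y_t$. Put
$$\ell=\log\frac{M}{\lambda N}=\lambda-O(\log\lambda),$$
which is positive for large $A$.

At most $2^\ell$ values of $Z_t$ have conditional probability at least $2^{-\ell}$. Their union $I$ has at most $N2^\ell=M/\lambda$ elements, so it is a valid list. Markov's inequality, applied to the negative logarithm of the conditional probability of the realized value of $Z_t$, gives
$$\Pr(Z_t\not\subseteq I\mid f)\le\mathrm{Ent}(Z_t\mid F_t=f)/\ell .$$

Let the pair play $(x,I)$ with $x$ uniform. Call $x$ *bad* if it is the key of a loyal player or belongs to a loyal player's list. This has probability at most $N(1+M/\lambda)/M\le2N/\lambda$.

If $x$ is not bad, the pair is a cell and no other cell hits. The pair is then a winner, and each member gets at least $2/N$. If also $Z_t\subseteq I$, the pair hits and each member gets 1. Its conditional expected payoff is therefore at least
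$$1-\Gamma\,\frac{\mathrm{Ent}(Z_t\mid F_t=f)}{\ell}-\frac{2N}\lambda .$$

Average over histories and steps, and apply Lemma 1. The lower limit of the expected average return is at least $1-\Gamma(\rho+N^2)/\ell-2N/\lambda$. For $\rho\le\lambda$, we have $(\rho+N^2)/\ell=\rho/\lambda+O(\log\lambda/\lambda)$. Since $1=2/N+\Gamma$, the theorem follows. ∎

## Appendix D. Proof of Thm. 3

We may take $A$, and hence $\Lambda$, large.

**Size of the game.** We first show that
$$\log(JB)\ge\Lambda-O(\log\Lambda).$$
If $B>A'^k/4$, then $\log B\ge k\log A-O(1)$, which suffices. Otherwise, the maximality of $B$ gives $\varepsilon>0$ and $\log B\ge2\log(1/\varepsilon)-4\log\Lambda-1$. Also $\log B\le\Lambda$, so $J\ge k\log A'/(2\Lambda+2)$ and $\log J\ge\lambda-O(\log\Lambda)$. Adding the two bounds proves the claim.

It follows that $M\ge4N^2$ for large $A$. Every atom of $\nu$ is at most $2^{-h}$, where
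$$h=m\log M-\log m!\ge\Lambda-O(\log\Lambda).$$

**Bets detect bias.** For $v\in\mathbb R^B$, the squared inner products of $v$ with the Hadamard rows sum to $B\|v\|_2^2$. Some signed row therefore has inner product at least $\|v\|_2\ge\|v\|_1/\sqrt B$ with $v$. Choosing such a row in each block gives
$$\max_\beta\langle\beta,v\rangle\ge\|v\|_1/\sqrt B\qquad\text{for all }v\in\mathbb R^{\mathcal Z}. \tag{5}$$

**The deviation.** At each step, the $k$ defectors either all play the same key, or play the $k$ tickets of one bet. They take the option with the largest expected score given $F_t$, with ties broken by a fixed rule.

Condition on $F_t=f$, and let $g$ be this largest expected score. If the loyal players, considered alone, are all matched, let $Z_t\in\mathcal Z$ be the multiset of the keys of their $m$ groups. Otherwise let $Z_t=\bot$. Because $k\ge2$, the variable $Z_t$ is a function of $Y_t$. Write
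$$q(z)=\Pr(Z_t=z\mid f)\ \ (z\in\mathcal Z),\qquad \omega=\Pr(Z_t=\bot\mid f).$$

*Playing a uniform key.* Adding $k$ players to one key does not change which loyal players are matched. If $Z_t\ne\bot$, everybody is matched and the score is 0.

If $Z_t=\bot$, some loyal player is unmatched. With probability at least $1-N/M$, no loyal player uses the defectors' key, and their first term is at least $\delta/N$. It is always at least $-\delta$. As $M\ge4N^2$, its expectation is at least $\delta/(2N)$.

Whether a loyal bet is settled does not depend on the defectors' key. By (2), their expected payment is zero. Hence
$$g\ge\frac{\delta\omega}{2N}\ge0. \tag{6}$$

*Betting.* The first term is at least $-\delta$. The defectors' bet is settled if $Z_t\ne\bot$, and no bet is settled otherwise. The expected second term is thus $\langle\beta,q-(1-\omega)\nu\rangle$. By (5),
$$g\ge\|q-(1-\omega)\nu\|_1/\sqrt B-\delta. \tag{7}$$

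**From scores to entropy.** Let $\tau=\sum_z(\nu(z)-q(z))_+$. By (6) and (7),
$$\tau\le\omega+\|q-(1-\omega)\nu\|_1\le\frac{2Ng}\delta+\sqrt B\,(g+\delta)\le\frac1\Lambda+3N\Lambda\sqrt B\,g. \tag{8}$$

The measure $\min(q,\nu)$ has mass $1-\tau$. The law of $Z_t$ is therefore a mixture that gives weight $1-\tau$ to a distribution with atoms at most $2^{-h}/(1-\tau)$. By concavity of entropy,
$$\mathrm{Ent}(Z_t\mid F_t=f)\ge(1-\tau)\big(h+\log(1-\tau)\big)\ge(1-\tau)h-1, \tag{9}$$
and the final bound is trivial if $\tau=1$.

Now average over histories and over the steps of the first $T$ stages. Since the algorithm is foolproof, the average of $g$ has upper limit at most $6\varepsilon$. Since $\varepsilon\sqrt B\le\Lambda^{-2}$, inequality (8) shows that the average of $\tau$ has upper limit at most $(18N+1)/\Lambda$. Lemma 1 and (9) give
$$\rho+N^2\ge\Big(1-\frac{18N+1}\Lambda\Big)h-1\ge\Lambda-O(\log\Lambda).\qquad∎$$

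## Appendix E. Proof of Lemma 2

**(a)** For a stationary strategy $\pi$, consider the decision process that $j$ faces when all the others play $\pi$ independently. Its optimal action values are continuous in $\pi$. Map $\pi$ to the set of stationary strategies that use only optimal actions at every state. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\pi$.

By backward induction, $V$ is at most the optimal value of $j$ against $\pi$. Hence $\mathbb E_{\mu_0}V\le\mathcal R_j(\pi,\dots,\pi)$. By symmetry, all players have this same return, so it is at most $V^c$.

**(b)** Let $V^\circ$ solve (3) when $\mathcal X$ contains all distributions, and put $d=|D|$. By the minimax theorem, at each state $s$ there is a distribution over $a_D$ that guarantees $V^\circ(s)$ in the matrix game at $s$.

Draw from these distributions independently at all states. This gives a random tuple $\boldsymbol\pi_D$ of $d$ deterministic stationary strategies. No state is visited twice in a stage. So, against any deterministic stationary strategies of the others chosen independently of $\boldsymbol\pi_D$, the expected total of $u$ is at least $\mathbb E_{\mu_0}V^\circ$.

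Draw $N/d-1$ further independent copies of $\boldsymbol\pi_D$, and deal their $N-d$ strategies to the other players in uniformly random order. Let $y\le V^c$ be the expected mean return of the $N$ players.

By Definition 1, a player's return depends only on its own strategy and the multiset of all strategies. The $N/d$ tuples are independent and identically distributed, so each collects $dy$ in expectation. Thus $D$ collects $dy$ and, by the random order, each outsider collects $y$. Every $C'\supseteq D$ therefore has expected average return $y$. This gives $\mathbb E_{\mu_0}V^\circ\le y\le V^c$.

It remains to restrict the support. Each matrix game in (3) has entries in $[0,1]$ and at most $A^k$ rows $a_D$. It has an optimal column strategy with at most $A^k$ atoms (Shapley and Snow, 1950).

If $K<A^k$, draw $K$ samples from an optimal strategy. By Hoeffding's inequality, the probability that some row earns more than the value plus $\xi/H$ against their empirical distribution is at most $A^ke^{-2K\xi^2/H^2}<1$. In both cases the restriction costs at most $\xi/H$ per layer, so $V\le V^\circ+\xi$. ∎

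## Appendix F. Proof of Thm. 4

We analyze one epoch, conditionally on everything before it. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$. They may depend on the game, but are uniform over deviations and earlier histories. After $T$ stages, the unfinished epoch has $O(\sqrt T)$ stages. Bounds with error $o(L)$ per epoch therefore give the required long-run bounds.

**Rate.** There are at most $\theta L$ secret stages. In each of their steps the seed is $b$, and its conditional entropy is at most $\log K+\alpha N\log A+\mathrm{Ent}(\alpha,1-\alpha)=\log K+o(1)$. The rate is thus at most $\theta\log K$.

**Self-play.** If nobody deviates, $D$ stays empty. The trials take $O(\sqrt L)$ stages. By Hoeffding's inequality, they select an optimal profile with probability $1-o(1)$. By Definition 1, any $N$ consecutive shifts of a profile $\boldsymbol\pi$ give each player $\sum_i\mathcal R_i(\boldsymbol\pi)$ in expectation. Each player therefore earns $LV^c+o(L)$ in expectation.

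Now fix a deviating sub-team $C$ with $1\le|C|\le k$. Let $n^*$ be the first stage at whose start either $D\not\subseteq C$, or some known pair has $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1>\alpha$. Put $n^*=L+1$ if there is none. The *excess* of a set of stages is the expectation of the sum of $G_C^n-V^c$ over those stages.

**Stages from $n^*$ on.** We show that $\Pr(n^*\le L)=o(1)$, so that these stages have excess $o(L)$.

The first $\kappa$ successors of each pair can be drawn independently in advance. Since $\kappa\alpha^2\to\infty$, Hoeffding's inequality shows that all the estimates are accurate with probability $1-o(1)$.

A loyal player $i$ never disobeys, so it can be accused only through its blame. Consider a secret step before stage $n^*$. As $D\subseteq C$, the action $a_D$ depends on $b$ only through coordinates in $C$. Given the past, $b_{-i}$ and $a_D$, the law of $b_i$ is therefore $\tilde p(\cdot\mid b_{-i})$. The conditional mean of $e_i$ is
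$$\frac1{\tilde p(b_{-i})}\sum_{b_i}(E_{i-1}f-E_if)(b_i,b_{-i})=0 .$$
The total blame of $i$ before $n^*$ is thus a martingale with at most $HL$ increments, each of size $O(L^{1/8})$. By Kolmogorov's maximal inequality, it ever exceeds $L^{3/4}$ with probability $O(L^{5/4}/L^{3/2})=o(1)$.

From here on, we consider only stages before $n^*$. Whether a stage is before $n^*$, and its type, are both determined at its start.

**Cooperative stages.** Let $\boldsymbol\pi^n$ be the prescribed profile. Couple the actual play with obedient play until the first disobedience. Given the past, the expectation of $G_C^n$ is then at most $\mathcal R_C(\boldsymbol\pi^n)$ plus the probability of a disobedience in stage $n$.

The cooperative stages form an initial segment of the epoch, and at most one of them contains a disobedience. There are $O(\sqrt L)$ trials. Over any $N$ consecutive shifts, the values $\mathcal R_C(\boldsymbol\pi^n)$ sum to at most $NV^c$. The excess is therefore at most $O(\sqrt L)$.

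**Secret stages.** The sub-team $C$ is among the weighted sets, and $D$ takes at most $k$ values. For each value, we apply the regret bound for exponential weights (Freund and Schapire, 1997). With a fixed number of experts, gains in $[0,1]$, learning rate $L^{-1/2}$ and at most $L$ rounds, the regret is $O(\sqrt L)$ on every sequence. Hence
$$\sum_{n\text{ secret}}G_C^n\le\sum_{n\text{ secret}}U^n+O(\sqrt L), \tag{10}$$
where $U^n$ is the total over stage $n$ of the function $u$ used in that stage.

Let $V$ solve (3) for the parameters of the current plan. The min-max operator in (3) is monotone and commutes with adding constants. Known pairs have error at most $\alpha$, and unknown pairs have $\hat Q=0\le Q$. Backward induction gives $\hat V\le V+H\alpha$. By Lemma 2(b),
$$\mathbb E_{\mu_0}\hat V\le V^c+\xi+H\alpha. \tag{11}$$

Call a step with joint action $a$ *exceptional* if $(s,a)$ is unknown or $a\ne(a_D,b)$. A pair is visited at most $\kappa$ times while unknown, and each secret stage with $a\ne(a_D,b)$ enlarges $D$. So there are at most $|\mathcal S|A^N\kappa+NH=O(\sqrt L)$ exceptional steps. At every step,
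$$(u+P\hat V)(s,a)\le\hat Q(s,a_D,b)+\alpha+\mathbf 1\{\text{exceptional}\}. \tag{12}$$
At a non-exceptional step, this follows from the accuracy of $\hat P$. At an exceptional step, the left side is at most 1 and $\hat Q\ge0$.

By (4) and the definitions of $p_s$ and $\tilde p$,
$$\hat Q(s,a_D,b)\le\hat V(s)+\alpha+\sum_{i\notin D}e_i. \tag{13}$$

Combine (12) and (13), sum over the stage, and take expectations given the past. The terms in $\hat V$ telescope. By (11), the conditional expectation of $U^n$ is at most $V^c+\xi+3H\alpha$, plus the expected blame and the expected number of exceptional steps in that stage.

A player stops receiving blame once accused. Its total blame is therefore always at most $L^{3/4}+2HA^N/\alpha=o(L)$. Summing over stages and using (10), the secret stages have excess at most $\xi L+o(L)$.

**Open stages.** Since $|D|\le k$ before $n^*$, there are at most $(1-\theta)L+1$ open stages. If $|C|\ge2$, inequality (1), applied conditionally on the past, bounds their excess by $(1-\theta)\Gamma L+1$.

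If $C=\{j\}$, then $D=\{j\}$. Given the past, the loyal joint action $b$ has law $p_s$ and is independent of $a_j$. So the conditional mean of $\hat Q(s,a_j,b)$ is at most $\hat V(s)$. We use this in place of (13), and Lemma 2(a) in place of Lemma 2(b). The same telescoping argument bounds the excess by $o(L)$.

**Total.** The excess of the epoch is at most $\big((1-\theta)\Gamma+\xi\big)L+o(L)$. If $k=1$ and $\theta=0$, there are no secret stages and $|C|=1$, so the excess is at most $o(L)$. ∎
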